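# The Value of Simulator Information in Certified Multi-Fidelity Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many real interventions can be saved by simulators in active causal discovery. Zhang et al. (NeurIPS 2023) score an experiment by its mutual information with the real model per unit cost, and we determine how much that information can be worth. We assume a known Markov equivalence class on $d$ variables, ideal single-variable real interventions, and a final graph that is certified by real interventions. The simulators are arbitrary. For arbitrary priors, we prove that the largest factor by which $J$ bits from simulators can reduce the expected number of real interventions is

$$\Theta\left(\min\left\{\log d,\ 1+\frac{J\log d}{\log(2+J\log d)}\right\}\right).$$

In particular, a single bit can be worth a factor of order $\log d/\log\log d$. For priors that factorize over parent sets, the answer is different. If $R$ expected interventions are necessary without simulators and $T$ suffice with them, then $\sqrt R\le\sqrt{6T}+\sqrt J$. For such priors, simulators that supply at most $\Lambda\ge1$ bits for the price of one real intervention reduce the total cost by a factor of at most $\Lambda+6$, and factors arbitrarily close to $\Lambda$ occur.

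## 1 Introduction

Observational data generally identify a causal graph only up to Markov equivalence, and the remaining edges must be oriented by interventions. Since real interventions are expensive, Zhang, Li, Chen and Xie [1] introduced multi-fidelity active causal discovery, in which the learner may also experiment on cheaper simulators. Their Licence model links the oracles in a cascade and selects the experiment maximizing

$$\frac{I(\boldsymbol x;\boldsymbol\phi_M\mid \boldsymbol e,D)}{\lambda_m},\tag{1}$$

the information that its outcome carries about the real model $\boldsymbol\phi_M$, divided by its cost.

This rule uses bits as a common currency for all fidelities. However, the guarantees in [1] compare information only with information. They do not say how many real interventions a bit can replace, and so they leave open how far any multi-fidelity method can improve on the best single-fidelity one.

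We answer this question in the standard model of ideal single-variable interventions [2, 3], requiring that real interventions certify the final graph. Known results limit the gain to a factor $O(\log d)$ [2], whatever the amount of information. A bound that depends on the information faces two difficulties. First, a simulator can tell the learner where to look, and a short instruction may affect many later experiments. Second, the usual entropy argument is too weak, because one real intervention can reveal many bits.

Our approach is to replace the simulators by random imitations, which turns the problem into one about unusually short runs of single-fidelity policies. For general priors, we control these runs by repetition. For modular priors, which factorize over parent sets, we bound an exponential moment using a halving lemma for chordal graphs.

Within this model, our contributions are as follows: (1) We determine, up to absolute constants and for all $d$ and $J$, the largest gain obtainable from $J$ bits under arbitrary priors (Theorem 1). (2) For modular priors, we prove a lower bound for every multi-fidelity policy on every equivalence class, with the optimal coefficient on $J$ (Theorem 2). (3) For these priors, we show that the acquisition value (1) determines the largest possible saving factor to within an additive $6$ when $\Lambda\ge1$ (Corollary 1).

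## 2 Preliminaries

### 2.1 Causal Graphs

Let $\mathcal G$ be a known Markov equivalence class of DAGs on $d$ variables, with $|\mathcal G|\ge2$. The real graph $G\in\mathcal G$ is drawn from a known prior $p$. Logarithms and information are in base 2.

An orientation of an undirected graph is *moral* if it is acyclic and every parent set is a clique. This property passes to induced subgraphs. We write $u\preceq v$ if $u=v$ or $u$ is an ancestor of $v$.

A moral orientation of a connected graph has a unique source, which is an ancestor of every other vertex. Indeed, a shortest path from a source is induced, so it has no collider and is directed. Every vertex of a connected chordal graph is the source of some moral orientation, obtained by lexicographic breadth-first search [4].

### 2.2 Active Causal Discovery

A *real intervention* on $v$ reveals its parent set $\mathrm{pa}_G(v)$. This is the large-sample model under faithfulness and causal sufficiency [2, 4]. A set of targets *certifies* $G$ if no other member of $\mathcal G$ gives the same answers. Let $\nu(G)$ be the smallest size of such a set. We use two published facts.

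**Fact 1** ([4], Theorem 10 and Propositions 15–16). After any set of interventions, the edges whose direction is undetermined divide the vertices into *components*. Each component induces a connected chordal graph, all of whose edges are undetermined. The consistent DAGs are exactly those obtained by choosing a moral orientation of each component independently.

We call a component *open* if it has at least two vertices.

**Fact 2** ([2, 3]). A deterministic adaptive policy certifies every $G$ with $O(\nu(G)\log d)$ interventions. Moreover, $\max_{\mathcal G}\nu\le2\min_{\mathcal G}\nu$.

### 2.3 Multi-Fidelity Active Causal Discovery

Besides real interventions, which cost $\lambda_M$, the learner may run *simulator experiments*. A simulator experiment $e$ costs $\lambda_e$ and returns an outcome $x$. Its conditional law given $G$, $e$ and the history is known but otherwise arbitrary. Thus simulators may be noisy, biased and mutually dependent.

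**Definition 1** (Policies and their information). A *policy* adaptively performs a bounded number of experiments and stops only when its real interventions certify $G$. Let $N$ be its number of real interventions. Let $h_t$ be its history before step $t$, including its random seed. We define

$$T=\mathbb E N,\qquad J=\mathbb E\sum_{t:\ e_t\text{ simulated}} I(x_t;G\mid e_t,h_t),$$

where each term is evaluated under the posterior at the realized history. We write $R$ for the minimum of $\mathbb EN$ over *real-only* policies, which use no simulator.

Batch policies are a special case. On histories of probability zero, any policy can be completed by intervening on all variables, at no expected cost.

Since $G$ is part of $\boldsymbol\phi_M$ in [1, Section 2], $J$ is at most the expected sum of the numerators of (1) over the simulator experiments.

## 3 The Value of Simulator Information

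We first remove the simulators from a policy. We then treat arbitrary priors and modular priors, and finally account for costs. Throughout, we use the Donsker–Varadhan inequality [5]:

$$\mathbb E_P f\le \mathrm{KL}(P\|Q)+\log\mathbb E_Q2^f.\tag{2}$$

### 3.1 Removing the Simulators

**Lemma 1.** *Given a policy $\pi$ with information $J$, there is a randomized real-only policy $\pi^\circ$ such that*

$$\mathbb E_{G\sim p}\,\mathrm{KL}(P_G\|P_G^\circ)\le J,$$

*where $P_G$ and $P^\circ_G$ are the laws of $N$ given $G$ under $\pi$ and $\pi^\circ$.*

*Proof.* Run $\pi$, but draw each simulator outcome internally from the predictive law $P(x_t\mid e_t,h_t)$. Define this law and $\pi$ arbitrarily on null histories, keeping the same bound on the number of steps. If the run ends without certification, intervene on all variables.

Given $G$, the laws of the two transcripts before this completion differ only in the simulator kernels. By the chain rule, their expected divergence is

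$$\mathbb E\sum_{t:\ e_t\text{ simulated}}\mathrm{KL}\big(P(x_t\mid G,e_t,h_t)\,\|\,P(x_t\mid e_t,h_t)\big)=J.$$

Completion is almost surely unnecessary under $\pi$, so $N$ is the same function of the transcript under both laws. Data processing finishes the proof. ∎

### 3.2 Arbitrary Priors

Let $\Gamma(d,J)$ be the supremum of $R/T$ over all classes on $d$ variables, all priors, all simulators, and all policies with information at most $J$.

**Theorem 1.** *In the model of Section 2, for all $d\ge2$ and $J\ge0$,*

$$\Gamma(d,J)=\Theta\left(\min\left\{\log d,\ 1+\frac{J\log d}{\log(2+J\log d)}\right\}\right),$$

*with absolute constants. This order is attained on forests with a two-level cascade.*

The upper bound is proved in Appendix A, and the matching construction is in Section 5.2. The worst-case gain is bounded exactly when $J=O(1/\log d)$. It has order $\log d/\log\log d$ at one bit. It reaches its maximal order $\log d$ exactly when $J=\Omega(\log\log d)$.

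### 3.3 Modular Priors

The construction behind Theorem 1 correlates distant parts of the graph. A standard assumption in Bayesian structure learning [6] excludes this.

**Definition 2** (Modular prior). A prior on $\mathcal G$ is *modular* if $p(G)\propto\prod_v\omega_v(\mathrm{pa}_G(v))$ for nonnegative functions $\omega_v$.

Examples are the uniform prior and any independent-edge prior conditioned on $\mathcal G$. Modularity places no restriction on the simulators.

**Theorem 2.** *In the model of Section 2, if $p$ is modular, then every policy satisfies*

$$\sqrt R\le\sqrt{6T}+\sqrt J.$$

*For an arbitrary $p$ and any modular $p_0$, the same holds with $J+\mathrm{KL}(p\|p_0)$ in place of $J$. The coefficient of $\sqrt J$ cannot be decreased, even if $6$ is replaced by any other constant.*

The proof rests on two lemmas, proved in Appendices B and C.

**Lemma 2** (Halving). *Let $H$ be a random moral orientation of a connected chordal graph $K$, with any distribution. There is a distribution $\mu$ on the vertices such that, for $u\sim\mu$ independent of $H$,*

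$$\Pr(u\preceq v\text{ in }H)\ge\tfrac12\quad\text{for every vertex }v.$$

Given a modular $p_0$, the *lottery policy* repeatedly takes an open component $K$, applies Lemma 2 to the $p_0$-posterior of $G[K]$, and intervenes on $u\sim\mu$. Let $N_{\rm lot}$ be its number of interventions.

**Lemma 3** (Exponential moment). *Let $G\sim p_0$, where $p_0$ is modular. Let $N$ count the interventions of any real-only policy, run separately on the same $G$ with independent randomness. For every $z>0$,*

$$\mathbb E\,2^{\frac{z}{z+2}N_{\rm lot}-3zN}\le1.$$

*Proof of Theorem 2.* Put $J'=J+\mathrm{KL}(p\|p_0)$, which we may assume finite. Consider two laws of $(G,N,N_{\rm lot})$. In the first, $G\sim p$ and $N\sim P_G$. In the second, $G\sim p_0$ and $N\sim P_G^\circ$. In both, the lottery policy is run independently given $G$.

By Lemma 1, the divergence of the first law from the second is at most $J'$. Inequality (2) and Lemma 3 give

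$$\frac z{z+2}\,\mathbb E_pN_{\rm lot}-3zT\le J'.$$

Since $R\le\mathbb E_pN_{\rm lot}$, we have

$$R\le\inf_{z>0}\left(1+\frac2z\right)(J'+3zT)=\left(\sqrt{6T}+\sqrt{J'}\right)^2.\tag{3}$$

For modular $p$, take $p_0=p$. Sharpness follows from Section 5.1. ∎

*Remark.* In the cascade of [1], $J\le I(G;\boldsymbol\phi_{M-1})$ however many simulations are run. To see this, let $\Psi=(\boldsymbol\phi_1,\dots,\boldsymbol\phi_{M-1})$. A simulator outcome is independent of $G$ given $\Psi$ and the history, so in expectation it decreases $I(G;\Psi\mid h_t)$ by exactly its contribution to $J$. A real answer is a function of $G$, so in expectation it cannot increase this quantity. Hence $J\le I(G;\Psi)=I(G;\boldsymbol\phi_{M-1})$, and both theorems constrain even free simulators.

### 3.4 Extension to Total Cost

The *saving factor* of a policy is $\lambda_MR$ divided by its expected total cost.

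**Corollary 1.** *Let the prior be modular and let $\Lambda>0$. Suppose every simulator experiment performed by a policy has acquisition value $I(x;G\mid e,h)/\lambda_e\le\Lambda/\lambda_M$. Then its saving factor is at most $\Lambda+6$. For each $\Lambda\ge1$, saving factors arbitrarily close to $\Lambda$ occur. Without modularity, the saving factor can be $\Omega(\log d)$ at $\Lambda=1$.*

*Proof.* The expected cost is at least $\lambda_M(T+J/\Lambda)$. Taking $z=\Lambda/3$ in (3) gives $R\le(\Lambda+6)(T+J/\Lambda)$. The two examples are in Sections 5.1 and 5.2. ∎

## 4 Related Works

**Active Causal Discovery.** Lower bounds on certification are given in [7, 8]. Choo, Shiragur and Bhattacharyya [2] characterize certifying sets through covered edges and prove the logarithmic gap between search and certification. We use their covered-edge argument in Appendix C. Greenewald et al. [9] give a Bayesian factor-two policy on trees by intervening at a central node. Lemma 2 plays the role of that node on chordal graphs. Finite-sample lower bounds with a single oracle appear in [10, 11].

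**Advice and Multi-fidelity Settings.** The multi-fidelity problem, the cascade and the criterion (1) are due to Zhang et al. [1]. The closest theoretical work is by Choo, Gouleakis and Bhattacharyya [3]. Given an advice DAG at a graph-based distance $\psi$ from the truth, they use $O(\nu(G)\max\{1,\log\psi\})$ interventions. That result shows what accurate advice achieves. Ours bounds what any adaptively acquired advice can achieve in terms of its information content. We are not aware of an earlier bound of this kind beyond the $O(\log d)$ consequence of [2].

**Tools.** Change of measure through mutual information is familiar from adaptive data analysis [12]. Lemma 3 is in the spirit of the competitive optimality of Shannon codes [13]. On a clique, the distribution in Lemma 2 can be taken to be a maximal lottery [14]. Appendix A uses the idea of repeating a Las Vegas algorithm [15]. Appendix D uses a Gilbert–Varshamov argument for a triangular code, reminiscent of tree codes [16], and the classical one-sided maximal inequality.

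## 5 Constructions

This section addresses three questions: (1) Is the coefficient of $J$ optimal for modular priors? (2) How can a few bits be worth so much for other priors? (3) What happens without certification?

In the first two examples, the simulator is a graph of disjoint edges whose orientations spell a binary string. An intervention on it reveals one bit.

### 5.1 Tightness for Modular Priors

Take a path on $d=2^n$ vertices with a uniform source, and let the simulator spell the index of the source. Reading this index and intervening there gives $T=1$ and $J=n$.

A real intervention reports whether the source is to its left, to its right, or at the target. By induction, a deterministic real-only policy certifies at most $2^{s+1}-1$ sources within $s$ steps. Therefore

$$R\ge\sum_{s=0}^{n-1}(1-2^{s+1-n})\ge n-2.$$

This proves the sharpness claim of Theorem 2. If each simulator experiment costs $\lambda_M/\Lambda$, the saving factor is at least $(n-2)/(1+n/\Lambda)$, which tends to $\Lambda$.

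### 5.2 Tightness for Arbitrary Priors

We use trees that are cheap to orient in one cyclic order, provided the starting point is known.

**The graph.** Let $\ell\ge5$, let $L=2^\ell$, and let $k\le\ell$ be a power of two. Take $k$ trees indexed by $\mathbb Z_k$. Each is a path of $L$ *spine* vertices with $L$ leaves attached to every spine vertex. The source of each tree will be a leaf $(s,w)$, where $s$ is the position on the spine and $w$ is the leaf number. We identify both numbers with their binary expansions in $\mathbb F_2^\ell$. An intervention on spine vertex $s$ reveals $w$ and certifies the tree.

**The hard distribution.** Draw $Y\in\mathbb Z_k$ uniformly, and let the simulator spell $Y$. Write $(s_j,w_j)$ for the source of tree $Y+j-1$, where $1\le j\le k$. Draw $s_1,\dots,s_k$ independently and uniformly, put $s_{k+1}=0$, and set

$$w_j=s_{j+1}+A_j(s_1,\dots,s_j),\tag{4}$$

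where $A_j\in\mathbb F_2^{\ell\times j\ell}$ are fixed, known matrices.

**Proposition 1.** *The matrices can be chosen so that every real-only policy needs at least $k\ell/80$ expected interventions under this distribution.*

The proof is in Appendix D.

**The prior.** Add one isolated edge as a flag. With probability $k/\ell$, independently of $Y$, orient it forward and use the hard distribution. Otherwise, orient it backward and give every tree the source $(0,0)$. This is a two-level cascade, and $R\ge k^2/80$.

**The policy.** First intervene on the flag. If it points backward, certify the trees with $k$ interventions. Otherwise, read $Y$ from the simulator and find $(s_1,w_1)$ by binary search, using at most $\ell+1$ interventions. Equation (4) then gives $s_2$, one intervention reveals $w_2$, and so on. Thus

$$T\le1+k+\frac k\ell\cdot\ell\le3k,\qquad \frac RT\ge\frac k{240},$$

and the policy acquires at most $(k\log k)/\ell$ bits.

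*Proof of the lower bound in Theorem 1.* Since $\Gamma\ge1$, we may assume $d\ge2^{15}$. Put $\ell=\lfloor(\log d)/3\rfloor$. The graph has $k(L+L^2)+2\le L^3\le d$ vertices, and we pad it with isolated vertices.

Take the largest power of two $k\le\ell$ with $k\log k\le J\ell$. Then either $2k>\ell$ or $2k\log(2k)>J\ell$. In the first case $k=\Omega(\log d)$. In the second, $k=\Omega(1+J\log d/\log(2+J\log d))$. ∎

For the last claim of Corollary 1, take $k>\ell/2$ and charge $\lambda_M$ per simulator experiment. The expected cost is at most $4k\lambda_M$, so the saving factor is at least $k/320$.

### 5.3 The Role of Certification

Theorem 2 fails for policies that simply trust a simulator. Take $n$ disjoint edges, each reversed independently with probability $1/n$. Then $R=n$, but a simulator can disclose $G$ with $J=O(\log n)$.

The bounds do extend after adding the cost of certification. Suppose a procedure outputs a member of $\mathcal G$ that equals $G$ with probability at least $1-\delta$. Append a smallest certifying set for its output, and run the policy of Fact 2 if certification fails. The upper bounds on $R$ in Theorems 1 and 2 then hold with $T$ replaced by $T+(1+O(\delta\log d))\max_{\mathcal G}\nu$.

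## 6 Conclusion

For certified discovery with ideal single-variable interventions, we have determined the worst-case value of simulator information up to constants. Under modular priors, information per unit cost limits the saving of every multi-fidelity method, and the limit is nearly attained. Under general priors, one bit can give almost the largest possible gain.

Two questions remain. The first is whether modular priors satisfy $R\le T+O(\sqrt{TJ}+J)$, which would be sharper when $J\ll T$. The second is how the bounds change when real experiments return finite samples.

# Appendix

## A Proof of the Upper Bound in Theorem 1

We first show that, for any event $E$, any laws $P,Q$ and any integer $r\ge2$,

$$Q(E)^r\le P(E)+\frac{\mathrm{KL}(P\|Q)}{\log r}.\tag{5}$$

Put $q=Q(E)$ and $c=1-1/r$. Applying (2) to $f=-(\log r)\mathbf 1_E$ gives

$$-\log(1-cq)\le P(E)\log r+\mathrm{KL}(P\|Q).$$

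The weights $c^j/(j\ln r)$, $j\ge1$, sum to one and have mean $(r-1)/\ln r\le r$. The function $j\mapsto q^j$ is convex and nonincreasing, so Jensen's inequality gives

$$\frac{-\log(1-cq)}{\log r}=\sum_{j\ge1}\frac{c^j}{j\ln r}\,q^j\ge q^r.$$

This proves (5).

Now fix a policy with parameters $T$ and $J$. Since $T\ge\min_{\mathcal G}\nu$, Fact 2 provides a fallback policy that always finishes within $b=O(T\log d)$ interventions. In particular, $R/T=O(\log d)$.

Run $r$ independent copies of $\pi^\circ$ alongside the fallback, each using only the answers to its own interventions. In every round, each copy makes one intervention and the fallback makes $r$. Stop when any of them finishes.

Given $G$, the expected number of rounds is at most

$$\sum_{s=0}^{\lceil b/r\rceil-1}P^\circ_G(N>s)^r\le\mathbb E_{P_G}N+\frac br\cdot\frac{\mathrm{KL}(P_G\|P_G^\circ)}{\log r}.$$

Here we used $P_G(N>0)=1$ for the first term and (5) for the remaining terms, of which there are at most $b/r$. Each round uses at most $2r$ interventions, so Lemma 1 yields

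$$R\le2rT+\frac{2bJ}{\log r}.$$

Set $x=J\log d$ and $r=\lceil\sqrt{4+x}\,\rceil$. Then $R/T=O(1+x/\log(2+x))$. ∎

## B Proof of Lemma 2

Fix $0<\eta<1/2$. We find a distribution with guarantee $1/2-\eta$. The lemma then follows by compactness as $\eta\to0$.

### B.1 Equilibrium on a Clique

For adjacent $u,v$, let $a(u,v)=\Pr(u\to v)$, and set $a(v,v)=1/2+\eta$. For every real vector $y$ supported on a clique,

$$\sum_{u,v}y_uy_v\,a(u,v)=\tfrac12\Big(\sum_uy_u\Big)^2+\eta\|y\|_2^2.\tag{6}$$

Write $g_\mu(v)=\sum_u\mu(u)a(u,v)$. Call a distribution $\mu$ on a clique $Q$ *stable on $Q$* if

$$g_\mu(v)\ge\tfrac12+\eta\|\mu\|_2^2\qquad\text{for all }v\in Q.$$

By (6), the right side equals $\sum_v\mu(v)g_\mu(v)$. Thus stability describes a symmetric equilibrium of the game in which choosing $v$ against $u$ costs $a(u,v)$. Such an equilibrium exists [17].

It is also unique. If $\mu$ and $\mu'$ are stable on $Q$ and $y=\mu-\mu'$, then $\langle y,g_\mu\rangle\le0\le\langle y,g_{\mu'}\rangle$. Subtracting and using (6) gives $\eta\|y\|_2^2\le0$.

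### B.2 A Locally Stable Distribution

We claim that some $\mu$ is supported on a clique and is stable on *every* clique containing its support. We use induction on the number of vertices, keeping the numbers $a(u,v)$ fixed. The one-vertex case is clear.

A chordal graph has a vertex $t$ whose neighborhood $S$ is a clique. Take $\mu$ for $K-t$ by induction. If its support is not contained in $S$, it also works for $K$. Otherwise, let $\mu'$ be stable on $S\cup\{t\}$.

- If $\mu'(t)>0$, every clique containing its support lies in $S\cup\{t\}$, so $\mu'$ works.
- If $\mu'(t)=0$, both distributions are stable on $S$, so $\mu=\mu'$. This distribution is stable on the required cliques, with or without $t$.

### B.3 From Cliques to All Vertices

Take this $\mu$, let $F$ be its support, and fix $v$. If $F\cup\{v\}$ is a clique, then $\Pr(u\preceq v)\ge g_\mu(v)\ge1/2$.

Otherwise, choose a clique $Q\supseteq F$ for which the connected component $W$ of $K-Q$ containing $v$ is smallest. Let $S\subseteq Q$ be the set of vertices with a neighbor in $W$. It is nonempty because $K$ is connected.

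We have $F\not\subseteq S$. To see this, represent the vertices by subtrees of a tree [18]. The union of the subtrees for $W$ is a subtree meeting every subtree for $S$. By the Helly property of subtrees, some $t\in W$ is adjacent to all of $S$. If $F\subseteq S$, then $t\ne v$, and the clique $S\cup\{t\}$ contradicts the choice of $Q$.

**Claim.** *In a moral orientation, suppose $u_0\to u_1$ with $u_0\in Q\setminus S$ and $u_1\in S$. Then $u_0$ and all vertices of $S$ are ancestors of $v$.*

Let $r$ be the source of the orientation induced on $W$. First, any $q\in S$ with no parent in $W$ satisfies $q\to r$. Indeed, $q$ has a child in $W$. If that child is not $r$, it has a parent in $W$, which is adjacent to $q$ by morality and hence is also a child of $q$. Repeating this step reaches $r$.

Next, $u_0$ has no neighbor in $W$. By morality, a child of $u_0$ has no parent in $W$. In particular, $u_0\to u_1\to r$. If some $q\in S$ had a parent in $W$, it would be a descendant of $u_0$. Being adjacent to $u_0$, it would be a child of $u_0$, a contradiction. So every $q\in S$ satisfies $q\to r\preceq v$, which proves the claim.

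Let $\sigma=\mu(S)<1$. If $\sigma=0$, fix $u_1\in S$. The claim gives $\Pr(u\preceq v)\ge g_\mu(u_1)\ge1/2$.

If $\sigma>0$, draw $u_0$ from $\mu$ conditioned on $Q\setminus S$ and, independently, $u_1$ from $\mu$ conditioned on $S$. Put $\beta=\Pr(u_0\to u_1)$. By the claim, each of $u_0,u_1$ is an ancestor of $v$ with probability at least $\beta$. Hence $\Pr(u\preceq v)\ge\beta$.

Let $m=\sum_{q\in S}\mu(q)^2\le\sigma^2$. Stability on $Q$ gives

$$\sigma(1-\sigma)\beta+\frac{\sigma^2}2+\eta m=\sum_{q\in S}\mu(q)g_\mu(q)\ge\frac\sigma2+\sigma\eta m.$$

Therefore $\beta\ge1/2-\eta m/\sigma\ge1/2-\eta$. ∎

## C Proof of Lemma 3

By conditioning on its seed, we may assume that the competing policy is deterministic. Let $Z$ be its set of targets on $G$, ordered by first use. Then $|Z|\le N$.

The set $Z$ meets every open component $K$ arising in the run of the lottery policy. Otherwise, Fact 1 would allow us to reorient $K$ without changing any answer on $Z$. Let $f(K)$ be the first element of $Z$ in $K$.

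Call an intervention on $u\in K$ a *hit* if $u\preceq f(K)$ in $G[K]$. In Sections C.1 and C.2, parents and descendants are taken within the current component.

### C.1 The Effect of One Intervention

Let $C=\{v\in K:u\preceq v\}$ and $U=K\setminus C$. We show that $U$, if nonempty, is a component after the intervention on $u$.

The vertex $u$ is the source of its connected component in $K-\mathrm{pa}(u)$, and no directed path from $u$ meets $\mathrm{pa}(u)$. So that connected component equals $C$. The answer therefore determines $C$, and all edges between $U$ and $C$ point into $C$.

The set $U$ is closed under taking ancestors, so it contains the source of $K$ and is connected. Replacing $G[U]$ by any moral orientation preserves acyclicity, morality and the answer at $u$. Any vertex of $U$ can be made its source, so all edges in $U$ remain undetermined.

### C.2 There Are at Most $3|Z|$ Hits

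**Hits with $|U|\ge2$.** Here $f(K)\notin U$. Thus $f(U)$ was not the first element of $Z$ in its component before the step, and it is afterwards. Components only shrink, so this happens at most once to each element of $Z$. There are at most $|Z|$ such hits.

**Steps with $|U|\le1$.** Let $s$ be the source of $K$, and let $s'$ be second in a topological order of $G[K]$. Then $s$ is the only parent of $s'$. Reversing $s\to s'$ gives another moral orientation and changes only the parent sets of $s$ and $s'$. Hence $Z$ contains one of these two vertices, and we charge the step to it.

Either $u=s$ or $U=\{s\}$, so $s$ becomes a singleton component. Afterwards, $s'$ has no parent in any component containing it. Each vertex therefore plays each of the two roles at most once. There are at most $2|Z|$ such steps.

### C.3 Reordering the Steps

The vertex $f(K)$ may depend on orientations in other components. To treat hits sequentially, we must process the components in a suitable order.

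By modularity and Fact 1, the posterior of $G[K]$ depends only on $K$ and on the parents its vertices have outside $K$. Also, an intervention in $K$ changes no other component. Assign an independent random seed to every vertex subset $K$, to be used if $K$ becomes an open component. Given $G$ and these seeds, the lottery policy makes the same set of interventions in whatever order it processes the components. We may therefore choose the order for the analysis.

While an open component exists, replay the competing policy for as long as its targets are singleton components, whose parent sets are already known. Since $Z$ meets every open component, the replay reaches a target in some open component $K$. This target is $f(K)$, and it is determined by the history of the lottery policy. Process $K$ next. By Lemma 2, the step is a hit with conditional probability at least $1/2$.

### C.4 The Moment Bound

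Let $H_i$ count the hits in the first $i$ steps, and put $\psi(z)=\log(1+2^{-z})$. By Section C.3, the process

$$2^{(1-\psi(z))i-zH_i},$$

stopped at $N_{\rm lot}\le d$, is a supermartingale. Since $H_{N_{\rm lot}}\le3N$, we obtain

$$\mathbb E\,2^{(1-\psi(z))N_{\rm lot}-3zN}\le1.$$

Finally, $\psi(0)=1$ and $0<\psi\le1$. Concavity of $1-2^{-t}$ on $[0,1]$ gives

$$-\psi'=1-2^{-\psi}\ge\psi/2\ge\psi^2/2.$$

Thus $(1/\psi)'\ge1/2$, so $\psi(z)\le2/(z+2)$ and $1-\psi(z)\ge z/(z+2)$. ∎

## D Proof of Proposition 1

### D.1 Choice of the Matrices

Regard (4) as a system of linear forms in the bits of $s_1,\dots,s_k$. We require the following property.

(∗) Let $j\in C\subseteq\{1,\dots,j\}$ with $|C|\le j/10$, and let $c_i\in\mathbb F_2^\ell$ be nonzero for $i\in C$. Then $\sum_{i\in C}\langle c_i,w_i\rangle$ involves more than $j\ell/10$ of the bits of $s_1,\dots,s_j$.

Choose the matrices independently and uniformly. For fixed $j$, $C$ and $(c_i)$, the term $c_j^\top A_j$ makes the coefficient vector on these $j\ell$ bits uniform. The binary entropy of $0.1$ is below $0.47$, so this vector has weight at most $j\ell/10$ with probability at most $2^{-0.53j\ell}$.

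There are at most $2^j2^{j\ell/10}$ choices for each $j$. Since $\ell\ge5$, the failure probability is at most

$$\sum_{j\ge1}2^{j-0.43j\ell}\le\sum_{j\ge1}2^{-1.15j}<1.$$

Fix matrices satisfying (∗).

### D.2 From Interventions to Bit Queries

It suffices to consider a deterministic policy. Run it for at most $n=\lfloor k\ell/40\rfloor$ interventions.

Answer an intervention on spine vertex $a$, or on one of its leaves, as follows. Compare the spine coordinate $s$ of that tree's source with $a$, starting at the most significant bit. Read new bits of $s$ as needed, and stop at the first mismatch. Whenever all bits of $s$ have been read, also read $w$. A mismatch determines on which side of $a$ the source lies, so this procedure always determines the answer.

Let $B$ be the set of spine bits read during the run. Let $P_0$ be the reference law under which the sources of the trees are independent uniform leaves. Under $P_0$, each newly read bit is a mismatch with probability $1/2$. Hence

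$$\mathbb E_0|B|\le2n.\tag{7}$$

### D.3 Sparse Runs Reveal No Dependence

Call $B$ *$y$-sparse* if, for every $1\le j\le k$, it contains at most $j\ell/10$ bits from the trees $y,\dots,y+j-1$.

Fix a $y$-sparse set $B$. Given $Y=y$, the bits in $B$ and the vectors $w$ of the fully read trees are jointly uniform. To prove this, consider a nontrivial linear combination of them. If it uses no $w_i$, it is clearly a nonzero form. Otherwise, let $j$ be the largest index for which it uses $w_j$. Sparsity implies that at most $j/10$ of the first $j$ trees are fully read. By (∗), the $w$-part involves more than $j\ell/10$ bits of those trees, so it involves a bit outside $B$. The combination is again nonzero.

A complete record of the reading procedure is exactly an event specifying these values. Consequently, every record whose set $B$ is $y$-sparse has the same probability given $Y=y$ as under $P_0$.

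### D.4 Most Starting Points Are Sparse

For any $B$, let $m$ be the number of $y$ for which $B$ is not $y$-sparse. We claim that $m\le10|B|/\ell$.

Repeat the cycle periodically and scan the positions $1,\dots,tk$. At each nonsparse starting point not yet covered, select an interval witnessing the failure. The selected intervals are disjoint, cover $tm$ nonsparse starting points, and lie within $t+1$ periods. Each contains more than $\ell/10$ read bits per position. Thus $tm\ell/10\le(t+1)|B|$, and letting $t\to\infty$ proves the claim.

Combining this with Section D.3 and (7), under the hard distribution we have

$$\Pr(B\text{ is }Y\text{-sparse})=\mathbb E_0\Big[1-\frac mk\Big]\ge1-\frac{20n}{k\ell}\ge\frac12.$$

On this event, tree $Y$ is not fully read. Changing its leaf number would preserve all answers, so the policy has not certified the graph. It follows that $\mathbb EN\ge(n+1)/2\ge k\ell/80$. ∎

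## E Limitations

**Ideal interventions.** Real interventions here reveal exact parent sets, whereas in [1] they return samples. Our results concern the orientation of a known equivalence class. They do not cover parameter estimation or the finite-sample performance of Licence.

**Priors.** The prior in Section 5.2 is a worst-case construction. The edge prior of [1] is modular conditional on its latent embeddings, but need not be modular after they are integrated out. Theorem 1 and the divergence form of Theorem 2 cover that case.

**Computation and constants.** We count experiments and make no claim about running time. We do not claim that the constant $6$ is optimal.
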